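# Second-Order Rules for Upper Envelopes of Convex Functions and Applications to Convergence Rates at Nonsmooth Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volle's formula gives the subdifferential of an upper envelope of proper convex functions on $\mathbb R^n$, at a point where the envelope is finite and continuous, as a limit of sets built from $\eta$-subgradients of the $\eta$-active functions. Under the same hypothesis, we prove a second-order formula that contains it. We then consider the stratum where the subdifferential has dimension $k$. At $\mathcal H^{n-k}$-almost every point of this stratum, Volle's sets approach the affine hull of the subdifferential at the rate $O(\sqrt\eta)$, and the data determine a Hessian depending affinely on the subgradient. When the slopes remain in a compact set, we obtain a weighted mean-square estimate on each stratum. Its constant is independent of $n$ and optimal up to a power of $k+2$. For $k\ge1$, no universal rate exists for the distance to the subdifferential itself.

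**Key words:** Upper envelope, approximate subdifferential, second-order derivative, singular set, Gaussian width.

## 0. Introduction

Methods for minimizing an upper envelope

$$f=\sup_{\alpha\in A}f_\alpha$$

of proper convex functions on $\mathbb R^n$ usually work with a tolerance $\eta>0$. At a point $x$ they use the almost active indices,

$$A_\eta(x)=\{\alpha\in A: f_\alpha(x)\ge f(x)-\eta\},$$

and the approximate subdifferentials

$$\partial_\eta f_\alpha(x)=\{w: f_\alpha(y)\ge f_\alpha(x)+\langle w,y-x\rangle-\eta\ \text{ for all } y\}.$$

Volle ([17], Theorem 2.3) showed that these data suffice in the limit. If $f$ is finite and continuous at $x$, then

$$\partial f(x)=\bigcap_{\eta>0}C_\eta(x),\qquad C_\eta(x):=\overline{\mathrm{co}}\bigcup_{\alpha\in A_\eta(x)}\partial_\eta f_\alpha(x).\tag{1}$$

We keep this hypothesis and strengthen the conclusion. We ask what second-order information the same data contain, and how fast the sets $C_\eta(x)$ shrink. Formula (1) matters most where $f$ is not differentiable, and those points form a Lebesgue null set. We therefore put $\Omega=\operatorname{int}\operatorname{dom}f$ and equip each stratum

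$$\Sigma_k=\{x\in\Omega:\dim\partial f(x)=k\}\qquad(0\le k\le n)$$

with the Hausdorff measure $\mathcal H^{n-k}$.

The first part of the paper studies one convex function on its strata. The second part treats upper envelopes and contains three results.

- Theorem 2.1 computes the upper parabolic second derivative of $f$ at every point of $\Omega$. Formula (1) is a special case.
- Theorem 2.2 describes the rescaled data at $\mathcal H^{n-k}$-almost every point of $\Sigma_k$, in the directions orthogonal to $\partial f(x)$.
- Theorem 2.3, the main result, bounds a weighted mean square over $\Sigma_k$ of the distance from $C_\eta(x)$ to the affine hull of $\partial f(x)$. It requires the slopes to lie in a compact set, which is always true locally. Its constant does not depend on $n$.

For $k=0$ the last two results are essentially known, with better constants (see [8], [12] and Section 2.3). Their contribution is the nonsmooth case $k\ge1$.

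Let us fix the notation. For $x\in\Omega$, let $U_x$ be the orthogonal complement of $\partial f(x)-\partial f(x)$, and let $P_x$ be the orthogonal projection onto $U_x$. The vector

$$\tau_x(w)=P_x(w-w_0),\qquad w_0\in\partial f(x),$$

does not depend on $w_0$. Its norm is the distance from $w$ to the affine hull of $\partial f(x)$. We set

$$\delta_\eta(x)=\max_{w\in C_\eta(x)}|\tau_x(w)|,\qquad d_\varepsilon(x)=\max_{w\in\partial_\varepsilon f(x)}|\tau_x(w)|.$$

The standard Gaussian density on $\mathbb R^n$ is denoted by $\gamma$. The Gaussian width of a nonempty compact convex set $K$ is

$$\omega(K)=\int_{\mathbb R^n}\max_{w\in K}\langle w,z\rangle\,\gamma(z)\,dz .$$

The following standard facts are used freely. The function $f$ is locally Lipschitz on $\Omega$, and $f'(x;\cdot)$ is the support function of $\partial f(x)$. The map $(\varepsilon,x)\mapsto\partial_\varepsilon f(x)$ is locally bounded and has closed graph on $[0,\infty)\times\Omega$. In particular $f'(\cdot\,;v)$ is upper semicontinuous, and $\Sigma_k$, $d_\varepsilon$ and $x\mapsto\mathcal H^k(\partial f(x))$ are Borel.

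It is convenient to let the two errors in (1) share one tolerance. With $\partial_r=\emptyset$ for $r<0$, put

$$S_\eta(x)=\bigcup_{\alpha\in A}\partial_{\eta-f(x)+f_\alpha(x)}f_\alpha(x)\qquad(x\in\Omega,\ \eta\ge0).$$

Thus $w\in S_\eta(x)$ if and only if the affine function $f(x)-\eta+\langle w,\cdot-x\rangle$ lies below some $f_\alpha$. These sets increase with $\eta$, and

$$S_\eta(x)\subset C_\eta(x)\subset\overline{\mathrm{co}}\,S_{2\eta}(x)\subset\partial_{2\eta}f(x).\tag{2}$$

**PROPOSITION 0.1.** *Let $x,y\in\Omega$ and $\sigma>0$. There exist $c\ge0$ and $w\in S_c(x)\cap\partial_\sigma f(y)$ such that*

$$f(y)-\sigma\le f(x)-c+\langle w,y-x\rangle .$$

*Proof.* Choose $\alpha$ with $f_\alpha(y)\ge f(y)-\sigma$. Being finite on $\Omega$, the function $f_\alpha$ has a subgradient $w$ at $y$. The affine function $\ell=f_\alpha(y)+\langle w,\cdot-y\rangle$ satisfies $\ell\le f_\alpha\le f$ and $\ell(y)\ge f(y)-\sigma$. Take $c=f(x)-\ell(x)$. ∎

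## 1. Rules for a Convex Function on its Singular Strata

Throughout this section $f$ is a proper convex function on $\mathbb R^n$ with $\Omega\neq\emptyset$. Besides Alexandrov's theorem on twice differentiability almost everywhere, we need three published results.

**(A)** (Alberti [1].) For $0<k<n$, the set $\Sigma_k$ is covered, up to an $\mathcal H^{n-k}$-null set, by countably many $C^2$ submanifolds of dimension $n-k$.

**(B)** (Coarea formula, [6] 3.2.22.) Let $0\le k<n$, let $\Pi:\mathbb R^n\to\mathbb R^n$ be Lipschitz, and let $\Sigma$ be a countably $\mathcal H^{n-k}$-rectifiable Borel set. Denote by $J(z)$ the product of the $n-k$ largest singular values of $D\Pi(z)$. For every Borel set $W\subset\Pi^{-1}(\Sigma)$ and every Borel function $h\ge0$,

$$\int_W h(\Pi z)J(z)\,dz=\int_\Sigma h(x)\,\mathcal H^k\big(W\cap\Pi^{-1}(x)\big)\,d\mathcal H^{n-k}(x).$$

**(C)** (McMullen [11], Vitale [16].) For every nonempty compact convex set $K$,

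$$(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(z,K)^2/2}\,dz\le e^{\omega(K)} .$$

### 1.1. AN EXPANSION ALONG THE STRATA

The space $U_x$ comes from the theory of Lemaréchal, Oustry and Sagastizábal [10]. For closed sets, the link between curvatures and second-order rectifiable strata is studied by Santilli [14]. We need a related expansion for functions that involves all the subgradients at once, and we derive it from (A).

**PROPOSITION 1.1.** *Let $0\le k\le n$. For $\mathcal H^{n-k}$-almost every $x\in\Sigma_k$ there is an affine map $Q_x$ from $\partial f(x)$ to the positive semidefinite symmetric operators on $U_x$ such that, as $t\downarrow0$,*

$$\frac{f(x+tu+t^2v)-f(x)-tf'(x;u)}{t^2}\longrightarrow\max_{w\in\partial f(x)}\Big\{\langle w,v\rangle+\tfrac12\langle Q_x(w)u,u\rangle\Big\},\tag{3}$$

*uniformly for $(u,v)$ in bounded subsets of $U_x\times\mathbb R^n$.*

*Proof.* If $k=n$, then $U_x=\{0\}$ and (3) holds everywhere on $\Sigma_n$. Let $k<n$. By (A), it suffices to consider the points of $\Sigma_k$ in the image of one $C^2$ embedding $\chi:O\to\Omega$, where $O\subset\mathbb R^{n-k}$ is open. For $k=0$ we take the identity.

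Locally, $f$ is a supremum of affine functions with bounded slopes. Hence the functions $y\mapsto f(\chi(y)+z)$, for small $z$, are locally semiconvex with a common constant. Almost every $y_0\in O$ therefore has the following two properties. First, there are a linear form $\ell$ and a quadratic form $q$ with

$$f(\chi(y_0+a))=f(\chi(y_0))+\ell(a)+\tfrac12q(a)+o(|a|^2).$$

Second, $y_0$ is a Lebesgue point of $y\mapsto f'(\chi(y);v)$ for every $v\in\mathbb Q^n$.

Fix such a $y_0$ with $x=\chi(y_0)\in\Sigma_k$, and set

$$G_t(a,v)=t^{-2}\big[f(\chi(y_0+ta)+t^2v)-f(x)-t\ell(a)\big].$$

We have $G_t(\cdot,0)\to q/2$ locally uniformly. For small $t$, the functions $G_t$ are uniformly Lipschitz in $v$, hence locally uniformly bounded. They are also uniformly semiconvex in $a$. It follows that they are equi-Lipschitz on bounded sets. By convexity,

$$f'(\chi(y_0+ta);v)\le G_t(a,v)-G_t(a,0)\le f'(\chi(y_0+ta)+t^2v;v).$$

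For $v\in\mathbb Q^n$, the left side tends to $f'(x;v)$ in measure on bounded sets of $a$. The upper limit of the right side is at most $f'(x;v)$. Equicontinuity now gives

$$G_t(a,v)\to\tfrac12q(a)+f'(x;v)$$

locally uniformly in $(a,v)$.

Write $u=\chi'(y_0)a$ and $m(a)=\chi''(y_0)(a,a)$. Since

$$x+tu+t^2v=\chi(y_0+ta)+t^2\big(v-\tfrac12m(a)+o(1)\big),$$

we obtain, locally uniformly,

$$f(x+tu+t^2v)=f(x)+t\ell(a)+t^2\Big[\tfrac12q(a)+f'\big(x;v-\tfrac12m(a)\big)\Big]+o(t^2).\tag{4}$$

In particular $f'(x;u)=\ell(a)$ is linear in $u$ on the range of $\chi'(y_0)$. This range is thus contained in $U_x$, and it equals $U_x$ because the dimensions agree. Define

$$\langle Q_x(w)u,u\rangle=q(a)-\langle w,m(a)\rangle .$$

The map $Q_x$ is affine, and (4) becomes (3). Finally, take $v=m(a)/2$ in (4). The subgradient inequality gives $q(a)\ge\langle w,m(a)\rangle$ for every $w\in\partial f(x)$. ∎

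### 1.2. THE USE OF AN AUXILIARY CONVEX FUNCTION

The expansion (3) says nothing about a fixed tolerance. To estimate $d_\varepsilon$ we construct a convex function whose curvature along $U_x$ is at least of order $d_\varepsilon(x)^2/\varepsilon$. The construction adapts the classical exchange argument for simplices of maximal volume, familiar from Auerbach's lemma.

**LEMMA 1.2.** *Let $0\le k<n$ and $\varepsilon>0$. Let $f=\varphi^*$, where $\varphi$ is proper, convex and lower semicontinuous. Assume that $\operatorname{dom}\varphi$ has dimension at least $k+1$ and lies in a compact convex set $K$.*

*Then there is a finite convex function $F$ on $\mathbb R^n$, with all its subgradients in $K$, that has the following property. For each $x\in\Sigma_k$ there are $b\in\partial F(x)$ and a symmetric operator $B\ge0$ such that*

$$F(x+h)\ge F(x)+\langle b,h\rangle+\tfrac12\langle Bh,h\rangle+o(|h|^2),\tag{5}$$

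$$\operatorname{tr}(P_xB)\ge\kappa\,d_\varepsilon(x)^2,\qquad\kappa:=\frac1{128e^2(k+2)^2\varepsilon}.\tag{6}$$

*Proof.* Put $N=k+2$ and $\theta=2\varepsilon/N$. Consider affinely independent points $w_1,\dots,w_N\in\operatorname{dom}\varphi$ and weights $\lambda_i>0$ with sum $1$. Denote by $\operatorname{vol}(\mathbf w)$ the $(k+1)$-dimensional volume of the simplex with these vertices, and set

$$\Psi(y;\lambda,\mathbf w)=\sum_i\lambda_i\big(\langle w_i,y\rangle-\varphi(w_i)\big)+\theta\log\operatorname{vol}(\mathbf w)+2\theta\sum_i\log\lambda_i,$$

$$F(y)=\sup_{\lambda,\mathbf w}\Psi(y;\lambda,\mathbf w).$$

Extended by $-\infty$, the function $\Psi(y;\cdot,\cdot)$ is upper semicontinuous on the product of the closed simplex of weights with $K^N$. So the supremum is finite and attained. Since $F$ is a supremum of affine functions with slopes in $K$, it is convex and its subgradients belong to $K$.

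Fix $x\in\Sigma_k$ and a maximizer $(\lambda,\mathbf w)$ at $x$. Put

$$c(w)=f(x)+\varphi(w)-\langle w,x\rangle\ge0,\qquad c_i=c(w_i).$$

Then $c$ is convex, $\partial_\varepsilon f(x)=\{c\le\varepsilon\}$, and the first sum in $\Psi(x;\lambda,\mathbf w)$ equals $f(x)-\sum_i\lambda_ic_i$. We also put

$$\bar w=\frac1N\sum_iw_i,\qquad M=\sum_i(w_i-\bar w)\otimes(w_i-\bar w),\qquad\mu=\big(\operatorname{tr}(P_xM)\big)^{1/2}.$$

*The weights are comparable.* Stationarity in $\lambda$ gives

$$c_i-c_j=\frac{2\theta}{\lambda_i}-\frac{2\theta}{\lambda_j}.$$

For $j\ne i$ and $0<s<1$, replace $w_i$ by $(1-s)w_i+sw_j$. The volume is multiplied by $1-s$. Maximality and the convexity of $c$ yield

$$s\lambda_i(c_i-c_j)+\theta\log(1-s)\le0 .$$

Letting $s\downarrow0$, we get $\lambda_i(c_i-c_j)\le\theta$, that is, $\lambda_i\ge\lambda_j/2$. Therefore

$$\frac1{2N}\le\lambda_i\le\frac2N .\tag{7}$$

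*The simplex controls $\partial_\varepsilon f(x)$.* Let $L$ be the $(k+1)$-dimensional linear space parallel to the simplex, and let $h_i$ be the altitude from $w_i$. Given $w\in\partial_\varepsilon f(x)$, write

$$w=\sum_ia_iw_i+r,\qquad\sum_ia_i=1,\quad r\perp L .$$

Replacing $w_i$ by $w$ multiplies the volume by $(a_i^2+|r|^2/h_i^2)^{1/2}$. By (7), it lowers the first sum in $\Psi$ by at most $\lambda_i\varepsilon\le\theta$. Maximality forces the volume factor to be at most $e$. Summing over $i$, we find

$$|a|^2+|r|^2\sum_ih_i^{-2}\le e^2N .\tag{8}$$

Since $\dim L+\dim U_x=n+1$, there is a unit vector $u\in L\cap U_x$. Write $u=\sum_i\xi_iw_i$ with $\sum_i\xi_i=0$. The gradient of the $i$-th barycentric coordinate has norm $1/h_i$, so $|\xi_i|\le1/h_i$. Hence

$$1=\sum_i\xi_i\langle w_i-\bar w,u\rangle\le\mu\Big(\sum_ih_i^{-2}\Big)^{1/2}.$$

Together with (8), this gives

$$|P_x(w-\bar w)|\le\mu|a|+|r|\le\mu\Big(|a|+|r|\Big(\sum_ih_i^{-2}\Big)^{1/2}\Big)\le e\sqrt{2N}\,\mu .$$

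The same bound applies to any $w_0\in\partial f(x)$. Consequently

$$d_\varepsilon(x)^2\le8e^2N\mu^2 .\tag{9}$$

*The simplex produces curvature.* Let $\beta=1/(8\theta N^2)=1/(16N\varepsilon)$. For small $h$, the numbers

$$\lambda_i(h)=\lambda_i+\beta\langle w_i-\bar w,h\rangle$$

are admissible weights. The smooth function $h\mapsto\Psi(x+h;\lambda(h),\mathbf w)$ lies below $F(x+h)$, with equality at $h=0$. Its gradient $b$ at $0$ therefore belongs to $\partial F(x)$. By (7), its Hessian at $0$ satisfies

$$2\beta M-2\theta\beta^2\sum_i\lambda_i^{-2}(w_i-\bar w)\otimes(w_i-\bar w)\ \ge\ (2\beta-8\theta N^2\beta^2)M=\beta M .$$

Thus (5) holds with $B=\beta M$, and (6) follows from (9). ∎

Alberti, Ambrosio and Cannarsa [2] bounded the integral of $\mathcal H^k(\partial f(x))$ over bounded parts of $\Sigma_k$. The usual way to such bounds is to parametrize the graph of $\partial f$ by the resolvent. We apply this idea to a combination of $f$ and $F$, which produces the additional factor $d_\varepsilon^2/\varepsilon$.

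**PROPOSITION 1.3.** *Let $0\le k<n$ and $\varepsilon>0$. Let $E\subset\Omega$ be a nonempty Borel set, and let $K$ be a compact convex set containing $\partial_\varepsilon f(x)$ for every $x\in E$. Then*

$$\int_{E\cap\Sigma_k}d_\varepsilon(x)^2\,\mathcal H^k(\partial f(x))\,\gamma(x)\,d\mathcal H^{n-k}(x)\le7000\,(k+2)^{5/2}\,\frac{\omega(K)^{k+1}}{k!}\,\varepsilon .$$

*Proof.* Denote the integral by $\mathcal I$. Let $\varphi$ be equal to $f^*$ on $K$ and to $+\infty$ elsewhere. At the points of $E$, the functions $f$ and $\varphi^*$ have the same value, subdifferential and $\varepsilon$-subdifferential. We may thus assume $f=\varphi^*$.

If $\operatorname{dom}\varphi$ has dimension at most $k$, then $d_\varepsilon=0$ on $\Sigma_k$ and there is nothing to prove. Otherwise $\omega(K)>0$, and Lemma 1.2 provides a function $F$.

For $s,s'>0$ set

$$g=sf+s'F,\qquad\Theta=\big(\tfrac12|\cdot|^2+g\big)^*,\qquad\Pi=\nabla\Theta=(I+\partial g)^{-1}.$$

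The map $\Pi$ is $1$-Lipschitz, and $z-\Pi z\in(s+s')K$. Hence $|\Pi z|\ge\operatorname{dist}(z,(s+s')K)$, and (C) gives

$$\int_{\mathbb R^n}\gamma(\Pi z)\,dz\le e^{(s+s')\omega(K)} .\tag{10}$$

Fix $x\in\Sigma_k$ and take $b,B$ from Lemma 1.2. The map $\Pi$ equals $x$ on the $k$-dimensional convex set

$$Z(x)=x+s\,\partial f(x)+s'b .$$

Let $z\in Z(x)$ be a point where $\Pi$ is differentiable. Its derivative $D$ is symmetric and positive semidefinite, and it vanishes on $U_x^\perp$ because $\Pi$ is constant on $Z(x)$. So the range of $D$ lies in $U_x$, and $J(z)=\det(D|_{U_x})$.

For small $\zeta$ put $h=\Pi(z+\zeta)-x=D\zeta+o(|\zeta|)$. The subgradient inequality for $f$ and (5) give

$$g(x+h)\ge g(x)+\langle z-x,h\rangle+\tfrac{s'}2\langle Bh,h\rangle+o(|\zeta|^2).$$

The supremum defining $\Theta(z+\zeta)$ is attained at $x+h$. It follows that

$$\Theta(z+\zeta)-\Theta(z)-\langle x,\zeta\rangle\le\langle\zeta,h\rangle-\tfrac12\langle(I+s'B)h,h\rangle+o(|\zeta|^2).$$

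The left side is $\frac12\langle D\zeta,\zeta\rangle+o(|\zeta|^2)$. Comparing the quadratic terms, we obtain

$$D(I+s'B)D\le D .$$

Taking determinants on $U_x$ yields $J(z)\det\big((I+s'P_xB)|_{U_x}\big)\le1$. The last determinant is at least $1+s'\operatorname{tr}(P_xB)$. By (6),

$$s'\kappa\,d_\varepsilon(\Pi z)^2J(z)\le1 .\tag{11}$$

Let $W$ be the Borel set of those $z\in\Pi^{-1}(\Sigma_k)$ at which $\Pi$ is differentiable and (11) holds. By (A), we may use (B) with $\Sigma=\Sigma_k$.

Apply (B) first to the Lebesgue null set of points of $\Pi^{-1}(\Sigma_k)$ where $\Pi$ is not differentiable. For $\mathcal H^{n-k}$-almost every $x\in\Sigma_k$, this set meets $\Pi^{-1}(x)$ in an $\mathcal H^k$-null set. For such $x$,

$$\mathcal H^k\big(W\cap\Pi^{-1}(x)\big)\ge\mathcal H^k(Z(x))=s^k\,\mathcal H^k(\partial f(x)).$$

Now apply (B) to $W$ and the function $d_\varepsilon^2\gamma$. With (11) and (10), we get

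$$s'\kappa\,s^k\,\mathcal I\le\int_Ws'\kappa\,d_\varepsilon(\Pi z)^2J(z)\,\gamma(\Pi z)\,dz\le e^{(s+s')\omega(K)} .$$

Choose $s=(k+1)/\omega(K)$ and $s'=1/\omega(K)$. Stirling's bound gives $e^k/(k+1)^k\le\sqrt{k+1}/k!$, so

$$\mathcal I\le\frac{e^{k+2}\,\omega(K)^{k+1}}{\kappa\,(k+1)^k}\le128e^4(k+2)^2\sqrt{k+1}\;\frac{\omega(K)^{k+1}}{k!}\,\varepsilon .$$

It remains to note that $128e^4<7000$. ∎

## 2. Second-Order Calculus for an Upper Envelope

### 2.1. A FORMULA AT EVERY POINT OF CONTINUITY

Valadier's formula [15] uses subgradients at nearby points, whereas (1) uses the reference point alone. Hantoute, López and Zălinescu [7] removed the continuity assumption, under a closure condition, by adding normal cones. Formulas for $\partial_\varepsilon f$ are given in [13], the normal cones are replaced by weighted data in [4], and [5] is a general account. These are first-order identities.

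Here we compute the upper parabolic derivative

$$f''(x;u,v)=\limsup_{t\downarrow0}\Delta(t),\qquad\Delta(t)=\frac{f(x+tu+\frac12t^2v)-f(x)-tf'(x;u)}{t^2/2}.$$

For a compactly indexed family of smooth functions this was done by Kawasaki [9]. The quotient of a squared slope by a gap that appears below is his envelope term. For one convex function, the link between second derivatives and approximate subdifferentials is developed in [8]. We combine these two ideas, with no smoothness of the data and no topology on $A$.

Fix $x\in\Omega$ and $u,v\in\mathbb R^n$. Put $p(w)=\langle w,u\rangle-f'(x;u)$ and

$$m=\inf_{\rho>0}\ \sup\Big\{\langle w,v\rangle+\frac{p(w)_+^2}{2\eta}:\ 0<\eta<\rho,\ w\in S_\eta(x),\ p(w)>-\rho\Big\},$$

where $r_+=\max(r,0)$.

Apply Proposition 0.1 with $y=x+tu+\frac12t^2v$ and $\sigma=t^3$. The resulting vectors $w_t$ remain bounded as $t\downarrow0$, and the numbers $c_t$ tend to $0$. With $\eta_t=c_t+t^3$, we have $w_t\in S_{\eta_t}(x)$ and

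$$\Delta(t)\le\langle w_t,v\rangle+\frac{2p(w_t)}t-\frac{2\eta_t}{t^2}+4t\le\langle w_t,v\rangle+\frac{p(w_t)_+^2}{2\eta_t}+4t .$$

Since $f$ is convex and Lipschitz near $x$, the quotient $\Delta(t)$ is bounded below. The first inequality then gives $p(w_t)\ge-O(t)$. So, for each $\rho>0$, the pair $(\eta_t,w_t)$ is admissible in the definition of $m$ when $t$ is small. Therefore $f''(x;u,v)\le m$.

Conversely, choose pairs $(\eta_j,w_j)$, admissible for $\rho=1/j$, whose values tend to $m$. Put $p_j=p(w_j)$. The vectors $w_j\in\partial_{\eta_j}f(x)$ are bounded and cluster in $\partial f(x)$, so $p_j\to0$. For all $t>0$,

$$\Delta(t)\ge\langle w_j,v\rangle+\frac{2p_j}t-\frac{2\eta_j}{t^2}.\tag{12}$$

Let $s_j=(|p_j|+\eta_j)^{1/3}$. If $p_js_j\ge2\eta_j$, take $t_j=2\eta_j/p_j\le s_j$. The last two terms in (12) then add up to $p_j^2/(2\eta_j)$. Otherwise take $t_j=s_j$, and observe that

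$$\frac{|p_j|}{t_j}\le s_j^2,\qquad\frac{\eta_j}{t_j^2}\le s_j,\qquad\frac{(p_j)_+^2}{2\eta_j}\le s_j^2 .$$

In both cases $t_j\to0$ and

$$\Delta(t_j)\ge\langle w_j,v\rangle+\frac{(p_j)_+^2}{2\eta_j}-o(1).$$

Thus $f''(x;u,v)\ge m$, and we arrive at the following statement.

**THEOREM 2.1.** *Let $f$ be the upper envelope of an arbitrary family of proper convex functions on $\mathbb R^n$, and suppose that $f$ is finite and continuous at $x$. For all $u,v\in\mathbb R^n$,*

$$f''(x;u,v)=\inf_{\rho>0}\ \sup_{\substack{0<\eta<\rho,\ w\in S_\eta(x)\\ \langle w,u\rangle>f'(x;u)-\rho}}\left\{\langle w,v\rangle+\frac{\big(\langle w,u\rangle-f'(x;u)\big)_+^2}{2\eta}\right\},\tag{13}$$

*where the value $+\infty$ is allowed.*

**REMARK.** For $u=0$, formula (13) reads

$$f'(x;v)=\inf_{\eta>0}\ \sup_{w\in S_\eta(x)}\langle w,v\rangle .$$

By separation and (2), this gives $\partial f(x)\subset C_\eta(x)\subset\partial_{2\eta}f(x)$ for every $\eta>0$, and hence (1).

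### 2.2. THE LIMIT AT ALMOST EVERY POINT OF A STRATUM

At a point of twice differentiability, the rescaled approximate subdifferentials converge to an ellipsoid (see [8]). On $\Sigma_k$ we shall find one ellipsoid over each extreme subgradient. It is reached by the data themselves, without taking a convex hull.

Let $x$ be a point where Proposition 1.1 holds. Denote the two sides of (3) by $R_t(u,v)$ and $R(u,v)$, and set

$$\mathcal E_x(w)=\{Q_x(w)^{1/2}a:\ a\in U_x,\ |a|\le1\},$$

$$\widehat S_\eta(x)=\Big\{\Big(w,\frac{\tau_x(w)}{\sqrt{2\eta}}\Big):\ w\in S_\eta(x)\Big\}.$$

We link the parameters by $t=\sqrt{2\eta}$. For $w\in S_c(x)$ and $(u,v)\in U_x\times\mathbb R^n$, we have

$$R_t(u,v)\ge\Big\langle\frac{\tau_x(w)}t,u\Big\rangle+\langle w,v\rangle-\frac c{t^2}.\tag{14}$$

Since $Q_x$ is affine, for each $u\in U_x$ there is a vector $v(u)$ such that $\langle w,v(u)\rangle+\frac12\langle Q_x(w)u,u\rangle$ does not depend on $w\in\partial f(x)$.

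Taking $c=\eta$ in (14) shows that $\widehat S_\eta(x)$ stays bounded as $\eta\downarrow0$. Let $(w,p)$ be a cluster point. Then $w\in\partial f(x)$ by (2). Passing to the limit in (14) with $v=v(u)$, we get

$$\langle p,u\rangle\le\tfrac12\langle Q_x(w)u,u\rangle+\tfrac12\qquad(u\in U_x).$$

Rescaling $u$ gives $\langle p,u\rangle\le\langle Q_x(w)u,u\rangle^{1/2}$, which means that $p\in\mathcal E_x(w)$.

Now let $\bar w$ be a point of $\partial f(x)$ exposed by a vector $v_0$, and let $u\in U_x$ satisfy $\langle Q_x(\bar w)u,u\rangle<1$. Put $v=v(u)+v_0$. Then $\bar w$ is the only maximizer in the definition of $R(u,v)$. Hence $R$ is differentiable at $(u,v)$, with gradient $(Q_x(\bar w)u,\bar w)$.

Apply Proposition 0.1 with $y=x+tu+t^2v$ and $\sigma=t^3$. We obtain $c_t$ and $w_t\in S_{c_t}(x)$ for which (14) holds everywhere, and is an equality at $(u,v)$ up to an error at most $t$. Write $\zeta_t=(\tau_x(w_t)/t,\,w_t)$. For every $\xi\in U_x\times\mathbb R^n$ and $s>0$, it follows that

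$$\limsup_{t\downarrow0}\langle\zeta_t,\xi\rangle\le\frac{R((u,v)+s\xi)-R(u,v)}s .$$

Letting $s\downarrow0$, for $\xi$ and for $-\xi$, shows that $\zeta_t\to(Q_x(\bar w)u,\bar w)$. The near equality in (14) then gives

$$\frac{c_t}{t^2}\longrightarrow\langle Q_x(\bar w)u,u\rangle+\langle\bar w,v\rangle-R(u,v)=\tfrac12\langle Q_x(\bar w)u,u\rangle<\tfrac12 .$$

Thus $w_t\in S_\eta(x)$ for all small $\eta$, and

$$\operatorname{dist}\big((\bar w,Q_x(\bar w)u),\widehat S_\eta(x)\big)\to0 .$$

The vectors $Q_x(\bar w)u$ considered here are dense in $\mathcal E_x(\bar w)$. By Straszewicz's theorem, every extreme point of $\partial f(x)$ is a limit of exposed points. Since $\mathcal E_x$ is continuous, the convergence extends to every pair $(w,p)$ with $w$ extreme and $p\in\mathcal E_x(w)$.

This proves (i) and (ii) below. Assertion (iii) follows from them and from (3), because an affine function attains its maximum on $\partial f(x)$ at an extreme point. The convex function $w\mapsto\|Q_x(w)\|$ does so too, whence

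$$\frac1{2\eta}\sup_{w\in S_\eta(x)}|\tau_x(w)|^2\longrightarrow\max_{w\in\partial f(x)}\|Q_x(w)\| .$$

With (2) and the convexity of $|\tau_x|$, this gives (iv).

**THEOREM 2.2.** *Let $f$ be the upper envelope of an arbitrary family of proper convex functions on $\mathbb R^n$, and let $0\le k\le n$. At $\mathcal H^{n-k}$-almost every $x\in\Sigma_k$, the affine map $Q_x$ of Proposition 1.1 exists and the following hold as $\eta\downarrow0$.*

*(i) The sets $\widehat S_\eta(x)$ stay bounded, and each of their cluster points $(w,p)$ satisfies $w\in\partial f(x)$ and $p\in\mathcal E_x(w)$.*

*(ii) If $w$ is an extreme point of $\partial f(x)$ and $p\in\mathcal E_x(w)$, then $\operatorname{dist}((w,p),\widehat S_\eta(x))\to0$.*

*(iii) For $u\in U_x$ and $v\in\mathbb R^n$, the upper limit defining $f''(x;u,v)$ is a limit, and*

$$f''(x;u,v)=\lim_{\eta\downarrow0}\sup_{w\in S_\eta(x)}\Big\{\langle w,v\rangle+\frac{\langle\tau_x(w),u\rangle^2}{2\eta}\Big\}=\max_{w\in\partial f(x)}\big\{\langle w,v\rangle+\langle Q_x(w)u,u\rangle\big\}.$$

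*(iv) With $\Lambda(x)=\max_{w\in\partial f(x)}\|Q_x(w)\|$,*

$$2\Lambda(x)\le\liminf_{\eta\downarrow0}\frac{\delta_\eta(x)^2}\eta\le\limsup_{\eta\downarrow0}\frac{\delta_\eta(x)^2}\eta\le4\Lambda(x).$$

**REMARKS.** (1) The exceptional set and the map $Q_x$ depend only on $f$. By (i) and (ii), the data of any family representing $f$ determine $Q_x$ at the extreme subgradients. Since $Q_x$ is affine, they determine it on all of $\partial f(x)$.

(2) Exceptional points do occur when $k<n$. For the single function $|x_1|+\dots+|x_k|+|x_n|^{3/2}$, the origin lies in $\Sigma_k$ and $\delta_\eta(0)$ is of order $\eta^{1/3}$.

### 2.3. RATE OF CONVERGENCE IN MEAN SQUARE

The closest quantitative result is due to Ota [12]. For a continuous Gaussian process on a compact metric space, he bounds the second moments of the diameter and radius of the set of near-maximizers by the tolerance times the expected supremum of the centered process, with sharp constants. He also proves that the rescaled sets converge almost surely to an ellipsoid.

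If $Z$ is a standard Gaussian vector, then $\partial_\varepsilon f(Z)$ is the set of $\varepsilon$-maximizers of $w\mapsto\langle w,Z\rangle-f^*(w)$. Ota's results thus correspond to the stratum $\Sigma_0$. Carlier, Delalande and Mérigot [3] prove related estimates, integrated against Lebesgue measure, for subgradients at nearby points. Neither measure charges the strata $\Sigma_k$ with $k\ge1$.

By (2), we have $\delta_\eta\le d_{2\eta}$. Proposition 1.3, applied with $\varepsilon=2\eta$, therefore yields an estimate on each of these strata.

**THEOREM 2.3.** *Let $f$ be the upper envelope of an arbitrary family of proper convex functions on $\mathbb R^n$. Let $0\le k<n$ and $\eta>0$. Let $E\subset\Omega$ be a nonempty Borel set, and let $K$ be a compact convex set containing $\partial_{2\eta}f(x)$ for every $x\in E$. Then*

$$\int_{E\cap\Sigma_k}\delta_\eta(x)^2\,\mathcal H^k(\partial f(x))\,\gamma(x)\,d\mathcal H^{n-k}(x)\le14000\,(k+2)^{5/2}\,\frac{\omega(K)^{k+1}}{k!}\,\eta .\tag{15}$$

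*If $\delta_\eta$ is not measurable, the integral is understood as an upper integral.*

**REMARKS.** (1) If $E$ is a compact subset of $\Omega$, one set $K$ serves for all $\eta\le1$. So (15) applies near every point covered by Volle's theorem. If $f$ is Lipschitz on $\mathbb R^n$, one may take $E=\mathbb R^n$ and $K=\overline{\operatorname{dom}f^*}$ for all $\eta$. On $\Sigma_n$ the function $\delta_\eta$ vanishes.

(2) The factor $\eta\,\omega(K)^{k+1}/k!$ is of the right order, even for finitely many linear functions. Take $f_\alpha=\langle\alpha,\cdot\rangle$ with $\alpha\in\{0,1\}^n$. Then

$$f(x)=\sum_i(x_i)_+,\qquad K=[0,1]^n,\qquad\omega(K)=\frac n{\sqrt{2\pi}} .$$

The stratum $\Sigma_k$ consists of the points with exactly $k$ zero coordinates, and $\mathcal H^k(\partial f(x))=1$ there. Suppose that a nonzero coordinate satisfies $|x_i|\le\eta$. Changing the $i$-th entry of an active index then gives an $\eta$-active index, so $\delta_\eta(x)\ge1$. If $\mathcal I(\eta)$ denotes the left side of (15) with $E=\mathbb R^n$, it follows that

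$$\liminf_{\eta\downarrow0}\frac{\mathcal I(\eta)}\eta\ge\binom nk\frac{2(n-k)}{(2\pi)^{(k+1)/2}}=2\,\frac{n(n-1)\cdots(n-k)}{n^{k+1}}\cdot\frac{\omega(K)^{k+1}}{k!}.$$

Letting $n\to\infty$, we see that the best coefficient in (15) valid in all dimensions lies between $2$ and $14000(k+2)^{5/2}$. We have not determined its exact value.

(3) For $k\ge1$, the affine hull cannot be replaced by $\partial f(x)$ itself, in (15) or in Theorem 2.2(iv). Let $\vartheta:(0,1]\to[0,1]$ tend to $0$ at $0$, as slowly as one likes, and put

$$\psi(s)=\max\Big\{|s|,\ \sup_{0<\eta\le1}\big[(1+\vartheta(\eta))s-\eta\big]\Big\}.$$

Formula (1) gives $\partial\psi(0)=[-1,1]$, while $1+\vartheta(\eta)\in\partial_\eta\psi(0)$. Consider the family consisting of the single Lipschitz function

$$f(x)=\psi(x_1)+|x_2|+\dots+|x_k| .$$

The whole subspace $\{x_1=\dots=x_k=0\}$ lies in $\Sigma_k$. At each of its points, $C_\eta(x)$ contains a vector at distance $\vartheta(\eta)$ from $\partial f(x)$. Thus a universal rate in (1) exists only in the directions orthogonal to the subdifferential, which are those treated in Theorems 2.2 and 2.3.
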